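# How Many Designs Are Robust Efficient? Phase Transitions under Shared $\varphi$-Divergence Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective Bayesian optimization looks for *robust efficient* designs, which no other design dominates when $K$ objectives share one uncertain context distribution. We ask how much of the design space this requirement rules out under a Gaussian process prior. With $n$ independent, equally likely contexts, the expected fraction of locally robust efficient designs falls from one to zero as the design dimension crosses a threshold. Without robustness, or with a separate worst case for each objective, the threshold is $K/2$. With a shared context it is much larger, and its order depends on the divergence. When $n$ is a large power of $K$, it is $K\log K$ for $\chi^2$, with an explicit leading constant, $K^{3/2}$ for CVaR, $Kn$ for TV, and $Kn$ up to logarithms for KL. We also determine the order for the whole Cressie-Read family, which has a critical index at $k=3$. In dimensions between $K$ and the threshold, almost all designs are locally robust efficient, while linear scalarization reaches a set of volume zero.

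## 1 Introduction

Distributionally robust Bayesian optimization (Kirschner et al., 2020) seeks designs that perform well when the distribution of a context variable shifts. The paper *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives*, cited below as DRMOBO, extends it to several objectives that share one context. It places a Gaussian process (GP) prior on the objectives and a $\varphi$-divergence ball around the context distribution. Its targets are the robust efficient designs of Ehrgott et al. (2014).

DRMOBO proves sublinear regret against the maximizers of random linear scalarizations. These maximizers are robust efficient, and the authors note that other robust efficient designs may exist. We ask how many there are.

In ordinary multi-objective optimization, $K$ smooth objectives on $\mathbb R^d$ with $d\ge K$ typically have a Pareto set of dimension $K-1$. Efficiency then excludes almost every design. With a shared context, each weighting of the objectives has its own worst-case distribution, and an improvement must survive all of them. We determine how many design variables are needed before such an improvement exists. Our contributions are as follows.

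- We locate the threshold dimension for the four families of uncertainty sets in DRMOBO (Theorem 1). We obtain the leading constant for $\chi^2$, for every Cressie-Read index $k<3$, and for KL with very many contexts.
- We identify what sets its order. If worst-case distributions are spread out, the threshold depends on the smoothness of their density. If they can concentrate on one context, nearly every objective-context pair acts as a separate objective. KL shows both behaviors, so its threshold is not monotone in the number of contexts.
- For TV, two objectives suffice. In any fixed dimension, the locally efficient fraction tends to one as contexts are added (Theorem 2).

### 1.1 Related Work

Ehrgott et al. (2014) introduced set-based robust efficiency and showed by example that weighted sums miss some efficient points. Bokrantz & Fredriksson (2017) characterized efficiency through nonlinear scalarizations. Eichfelder & Quintana (2023) gave reformulations for computing efficient points, and Tu et al. (2024) compared the orders in which one can scalarize and robustify. Inatsu et al. (2024) and Yang et al. (2026) take a separate worst case for each objective. To our knowledge, the volume of the robust efficient set of a random problem has not been studied.

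The geometry of ordinary Pareto sets goes back to Smale (1973); see also Lovison & Pecci (2014). The closest quantitative result is Wendel's (1962) theorem, which gives the threshold $K/2$ for $K$ independent gradients. Godland et al. (2020) study the associated random cones. Our cone has a continuum of dependent generators, each of which solves an optimization problem. The existence of a sharp transition at its statistical dimension follows from Amelunxen et al. (2014). Our contribution is to compute that dimension.

| Notion of efficiency | Threshold dimension | Source |
|---|---|---|
| Nominal, or objective-wise worst case | $K/2$ | follows from Wendel (1962) |
| Shared context, $\chi^2$ | $2\sigma^2K\log K$ | this paper |
| Shared context, CVaR | order $K^{3/2}$ | this paper |
| Shared context, KL | $Kn$, up to a factor $O(\log^2n)$ | this paper |
| Shared context, TV | order $Kn$ | this paper |

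Table 1: Thresholds when $n$ is a sufficiently large power of $K$. The constant $\sigma^2$ is defined in equation 4.

## 2 Preliminaries

### 2.1 Gaussian Process

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. There are $K\ge2$ objectives to maximize and $n$ contexts. Write $F(x)=(f_i(x,c))_{i,c}\in\mathbb R^{K\times n}$.

**Assumption 1.** The reference distribution $P$ is uniform on $[n]$. The functions $f_i(\cdot,c)$ are independent centered GPs with $C^1$ paths and a common kernel $\kappa$. We have $\kappa(x,x)=1$, and the gradient has nonsingular covariance at every point.

This is the prior of DRMOBO with kernel $\kappa(x,x')\mathbf 1\{c=c'\}$. It allows the RBF kernel and Matérn kernels with $\nu>1$.

Fix an interior point $x$. Put $F=F(x)$, and let $J:\mathbb R^d\to\mathbb R^{K\times n}$ be the derivative at $x$. The matrix $F$ is standard Gaussian, and it is independent of $J$ because the variance is constant. After a linear change of coordinates in $\mathbb R^d$, the map $J$ is also standard Gaussian.

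We write $|\cdot|$ for Euclidean and Frobenius norms, $F_c$ for column $c$, and $Z$ for a standard normal variable with distribution function $\Phi$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the divergence and its radius.

### 2.2 Distributionally Robust Optimization

For a fixed $\varepsilon>0$, the uncertainty set consists of the probability vectors
$$\mathcal U=\Big\{Q:\ \tfrac1n\textstyle\sum_c\varphi(nQ(c))\le\varepsilon\Big\}.$$

**Definition 1** (Ehrgott et al., 2014). A design $x'$ *dominates* $x$ if
$$F(x')\,\mathcal U\subseteq F(x)\,\mathcal U+(\mathbb R^K_+\setminus\{0\}).$$
A design is *robust efficient* if nothing in $\mathcal X$ dominates it. It is *locally robust efficient* if nothing in some neighborhood of it does.

Let $S=\{s\in\mathbb R_+^K:|s|=1\}$. The linear scalarization with weight $s\in S$ is
$$h_x(s)=\min_{Q\in\mathcal U}s^\top F(x)Q.\tag{1}$$
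We call $(s,Q)$ a *worst-case pair* if $Q$ attains this minimum. The quantity we study is
$$p=\frac{\mathbb E\operatorname{vol}\{x\in\mathcal X:x\text{ is locally robust efficient}\}}{\operatorname{vol}\mathcal X}.$$
By Fubini's theorem, it suffices to bound the probability of this event at a fixed interior point. None of our bounds depends on the point.

## 3 The Effective Number of Objectives

Let $\mathcal W\subset\mathbb R_+^{K\times n}$ be the convex cone generated by $sQ^\top$ over all worst-case pairs. The generators have a compact convex hull that excludes zero, so $\mathcal W$ is closed.

Let $\Gamma$ be an independent standard Gaussian matrix. The statistical dimension of $\mathcal W$ is
$$\delta=\mathbb E_\Gamma|\Pi_{\mathcal W}\Gamma|^2=\mathbb E_\Gamma\operatorname{dist}(\Gamma,\mathcal W^\circ)^2=\mathbb E_\Gamma\sup_{u\in\mathcal W}\big(2\langle\Gamma,u\rangle-|u|^2\big),\tag{2}$$
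where $\Pi$ is the projection and $\mathcal W^\circ$ is the polar cone. It is a function of $F$. Since $K$ ordinary objectives give the value $K/2$, one can read $2\delta$ as an effective number of objectives.

**Lemma 1.** *Conditionally on $F$, the design $x$ is locally robust efficient if $d<\delta$, and is not if $d>\delta$, except with probability at most*
$$4\exp\Big(-\frac{(d-\delta)^2}{8(\delta+|d-\delta|)}\Big).\tag{3}$$

For fixed $s$, the scalarized rewards $z=F^\top s$ are independent standard normals. In the first three examples below, the worst-case density $nQ(c)$ approaches $w(z_c)$ as $n\to\infty$, where
$$w=\psi_{b_0}/\mathbb E\psi_{b_0}(Z).$$
These forms are standard consequences of duality (see Duchi & Namkoong, 2021). Appendix B.1 proves the uniform approximation that we need.

**Example 1** (CVaR). Here $\mathcal U=\{Q:Q\le P/\alpha\}$ with $0<\alpha<1$. We have $\psi_b(z)=\mathbf 1\{z<b\}$ and $\Phi(b_0)=\alpha$.

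**Example 2** (Cressie-Read family). Here $\varphi(t)=\frac{t^k-kt+k-1}{k(k-1)}$ with $k>1$, and $k=2$ gives $\chi^2$. Put $\theta=1/(k-1)$. Then $\psi_b(z)=(b-z)_+^\theta$, and $b_0$ is determined by $\mathbb Ew(Z)^k=1+k(k-1)\varepsilon$.

**Example 3** (KL). Here $\varphi(t)=t\log t-t+1$, $\psi_b(z)=e^{-bz}$ and $b_0=\sqrt{2\varepsilon}$.

**Example 4** (TV). Here $\varphi(t)=|t-1|$ and $0<\varepsilon<2$. For large $n$, the worst case moves mass $\varepsilon/2$ from the best contexts to the worst one. There is no limiting density.

For KL and for Cressie-Read with $k<3$, the following constant is finite:
$$\sigma^2=\operatorname{Var}w(Z)+\mathbb E\,w'(Z)^2.\tag{4}$$
For KL it equals $(1+2\varepsilon)e^{2\varepsilon}-1$.

## 4 Theoretical Results

Consider a sequence of problems with $K,n\to\infty$. We say that the threshold $d^*$ is *at least* $a$ if $p\to1$ whenever $\limsup d/a<1$. It is *at most* $a$ if $p\to0$ whenever $\liminf d/a>1$. We write $d^*\sim a$ if both hold, and $d^*\asymp a$ if they hold for two positive constant multiples of $a$.

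**Theorem 1.** *Fix the divergence and its radius, and let Assumption 1 hold. There is a constant $C$ such that, as $K,n\to\infty$, the thresholds are as follows.*

| Case | Uncertainty set | Contexts | Threshold |
|---|---|---|---|
| (a) | Cressie-Read, $1<k<3$ | $n\ge K^C$ | $d^*\sim2\sigma^2K\log K$ |
| (b) | Cressie-Read, $k=3$ | $n\ge K^C$ | $d^*\asymp K\log^2K$ |
| (c) | Cressie-Read, $k>3$ | $n\ge K^C$ | $d^*\asymp K^{3/2-1/(k-1)}$ |
| (d) | CVaR | $n\ge K^C$ | $d^*\asymp K^{3/2}$ |
| (e) | KL | $\log n\ge C\sqrt K$ | $d^*\sim2\sigma^2K\log K$ |
| (f) | KL | $\log^3n\le K/C$ | $Kn/\log^2n\lesssim d^*\le Kn/2$ |
| (g) | TV | $\log n\le K/C$ | $d^*\asymp Kn$ |

**Theorem 2.** *For TV under Assumption 1, with $K\ge2$ and $d$ fixed, $p\to1$ as $n\to\infty$.*

The next proposition supplies the baselines. Its first part is an application of Wendel's theorem.

**Proposition 1.** *Let Assumption 1 hold, with $\mathcal U$ from Examples 1–4.*

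1. *For the $K$ nominal means, or the $K$ objective-wise worst-case means, the expected fraction of locally Pareto optimal designs is $\Pr\{\mathrm{Bin}(K-1,\frac12)\ge d\}$.*
2. *If $d\ge K$, the designs that locally maximize $x\mapsto h_x(s)$ for some $s\in S$ almost surely have total volume zero.*

Every threshold in cases (a)–(e) and (g) is much larger than $K$, and so is the lower bound in (f). There is therefore a wide range of dimensions in which objective-wise efficiency holds on a null set, linear scalarization reaches a null set, and local robust efficiency holds on nearly all of $\mathcal X$.

For long length scales, the same conclusions hold for global efficiency.

**Corollary 1.** *Suppose $\kappa(x,x')=\kappa_0((x-x')/\lambda)$. Then $p$ does not depend on $\lambda$. As $\lambda\to\infty$ with everything else fixed, the expected fraction of robust efficient designs tends to $p$.*

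*Proof Sketch of Theorem 1.* The full proof is in Appendices A–C. By Lemma 1, it suffices to prove the stated bounds for $\delta$ with probability tending to one.

For cases (a)–(e), let $Z_u$ be standard normal with correlation $u$ to $Z$, and define
$$\rho(u)=\mathbb E\,w(Z)w(Z_u),\qquad \xi(u)=u(\rho(u)-1)=\sum_{j\ge2}a_j^2u^j.$$
Here $a_j$ is the coefficient of $w$ on the normalized Hermite polynomial of degree $j-1$. These functions describe the geometry of $\mathcal W$.

**Lemma 2.** *In cases (a)–(e), for large $K$, we have $K\le n^{1/100}$, and the following hold with probability at least $1-2/n$.*

1. *All worst-case pairs $(s,Q)$ and $(t,Q')$ satisfy $|n\,Q\cdot Q'-\rho(s\cdot t)|\le n^{-1/9}$.*
2. *In the metric $|s-t|+\sqrt n|Q-Q'|$, the worst-case pairs have covering numbers $\log\mathcal N(r)\le CK\log(n/r)$ for $0<r\le1$.*

**Lemma 3.** *As $u\uparrow1$, we have $\xi'(u)\to\sigma^2$ in cases (a) and (e), and $\xi'(u)\asymp\log\frac1{1-u}$ in case (b). In cases (c) and (d),*
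$$\xi'(u)\asymp(1-u)^{\beta-1},$$
*with $\beta=\frac12+\theta$ and $\beta=\frac12$ respectively.*

For the upper bound, we raise all entries of $\Gamma$ relative to its row means, or equivalently lower them, until one sign holds on every worst-case pair. The required shift is the supremum of a Gaussian process with covariance $\xi(s\cdot t)$, divided by $\|s\|_1$.

For the lower bound, we use weights with one large coordinate and many small ones. The small coordinates perturb the worst-case distribution, and $\xi'$ measures the effect. We choose them to align with $\Gamma$ and add up many such pairs. In the smooth cases, this matches the upper bound including its constant.

In cases (f) and (g), each context can be made far worse than all others by a suitable weight. The cone then contains matrices whose $n$ columns are chosen almost independently. $\square$

## 5 Conclusion

With a shared uncertain context, robust efficiency can exclude almost nothing in dimensions where ordinary efficiency excludes almost everything. The divergence determines how far this range extends. In this range, robust efficiency alone is a weak guarantee for a method that returns maximizers of equation 1, and the selection is done by the scalarization.

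Our results concern exact dominance under a prior with independent contexts. They do not measure how much the efficient designs differ in value, and they do not cover correlated contexts or posteriors. The logarithmic gap in case (f), and the range of $n$ between cases (e) and (f), remain open.

## A From Dominance to a Cone

### A.1 Proof of Lemma 1

We use the standard description of set orders by support functions (Jahn, 2015). If $x'$ dominates $x$, then $h_{x'}\ge h_x$ on $S$.

Conversely, suppose $h_{x'}>h_x$ on $S$. Compactness gives $\eta>0$ with $h_{x'}(s)\ge h_x(s)+\eta\|s\|_1$. By separation, $F(x')\mathcal U-\eta\mathbf 1\subseteq F(x)\mathcal U+\mathbb R_+^K$, so $x'$ dominates $x$.

*If $\mathcal W\cap\ker J^*=\{0\}$, then $x$ is not locally robust efficient.* The image under $J^*$ of the convex hull of the generators is compact and excludes zero. Separation gives $v$ with $s^\top(Jv)Q>0$ for all worst-case pairs.

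Suppose $h_{x+tv}(s_t)\le h_x(s_t)$ along a sequence $t\downarrow0$, and let $Q_t$ attain $h_{x+tv}(s_t)$. Then $s_t^\top(F(x+tv)-F(x))Q_t\le0$. Divide by $t$ and pass to a convergent subsequence. The limit is a worst-case pair at $x$ with $s^\top(Jv)Q\le0$, a contradiction. Hence $x+tv$ dominates $x$ for all small $t>0$.

*If $J$ is injective and $\mathcal W^\circ\cap\operatorname{range}J=\{0\}$, then $x$ is locally robust efficient.* Otherwise there are dominating designs $x_j\to x$ with $(x_j-x)/|x_j-x|\to v$. Every worst-case pair at $x$ satisfies
$$s^\top F(x_j)Q\ge h_{x_j}(s)\ge h_x(s)=s^\top F(x)Q.$$
Thus $-Jv$ is a nonzero element of $\mathcal W^\circ$, a contradiction.

We now apply Theorem 7.1 of Amelunxen et al. (2014). Let a closed convex cone in $\mathbb R^D$ have statistical dimension $\Delta$, so that its polar has statistical dimension $D-\Delta$. A uniformly random subspace of codimension at least $\Delta+\lambda$ meets the cone nontrivially with probability at most
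$$4\exp\Big(-\frac{\lambda^2/8}{\min(\Delta,D-\Delta)+\lambda}\Big).$$
If $d>\delta$, apply this to $\mathcal W$ and $\ker J^*$, which is trivial when $d\ge Kn$. If $d<\delta$, then $J$ is almost surely injective, and we apply it to $\mathcal W^\circ$ and $\operatorname{range}J$. Both give equation 3. $\square$

### A.2 Proof of Proposition 1

We first check that all minimizers of $z\cdot Q$ over $\mathcal U$ give the same total mass to each level set of $z$. For CVaR and TV, these masses are assigned greedily. For strictly convex $\varphi$, two distinct minimizers have a midpoint at which the divergence constraint is slack. That midpoint minimizes over the whole simplex, so every minimizer is carried by the lowest level set.

*Part 1.* The rows of $F$ almost surely have no ties, so objective $i$ has a unique worst case $Q_i$. In the nominal case, put $Q_i=P$. By Danskin's theorem the gradients are $J^*(e_iQ_i^\top)$. Given $F$, they are independent, centered, nondegenerate Gaussian vectors.

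Almost surely, zero lies either outside their convex hull or in its interior. In the first case there is a common ascent direction. In the second, $x$ is locally Pareto optimal. Wendel's theorem gives the first case probability $2^{1-K}\sum_{j<d}\binom{K-1}{j}$.

*Part 2.* If $x$ locally maximizes a scalarization, Danskin's theorem and separation give a worst-case pair with $J^*(sQ^\top)=0$.

Condition on $F$. Consider the weights $s$ for which the level sets of $F^\top s$ form a given partition into $n-j$ blocks. The ties impose $j$ linear equations, which almost surely have full rank. These weights therefore form a set of dimension at most $K-1-j$, which is empty if $j\ge K$. For each such weight, the minimizers form a set of dimension at most $j$.

The worst-case pairs thus have dimension at most $K-1$. The triples $(s,Q,J)$ with $J^*(sQ^\top)=0$ have dimension at most $K-1+Knd-d<Knd$, so their projection to $J$ is a null set. These dimension counts are valid because all the sets are definable in the real exponential field, which is o-minimal (Wilkie, 1996; van den Dries, 1998, Chapter 4). Fubini's theorem completes the proof. $\square$

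### A.3 Proof of Corollary 1

For the stationary process on $\mathbb R^d$ with $\lambda=1$, let $R$ be the distance from the origin to the set of designs that dominate it. By stationarity and scaling, $p=\Pr\{R>0\}$. An interior design is robust efficient with probability between $\Pr\{\lambda R>\operatorname{diam}\mathcal X\}$ and $p$. Let $\lambda\to\infty$. $\square$

## B Diffuse Worst Cases: Theorem 1(a)–(e)

We use Gaussian concentration, the VC uniform law, Dudley's bound and the Sudakov–Fernique inequality (Vershynin, 2018). We also use the following two results.

**Comparison** (Chatterjee, 2005). Let $X,X'$ be Gaussian vectors in $\mathbb R^M$ with equal means. If the variances of $X_i-X_j$ and $X_i'-X_j'$ differ by at most $\eta$ for all $i,j$, then
$$|\mathbb E\max_iX_i-\mathbb E\max_iX_i'|\le\sqrt{\eta\log M}.\tag{5}$$

**Entropy** (Schütt, 1984). The Euclidean covering numbers of the unit $\ell_1$ ball satisfy
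$$\log\mathcal N(B_1^K,y/\sqrt K)\lesssim\begin{cases}K\log(2+y^{-2}),&0<y\le1,\\ Ky^{-2}\log(2+y^2),&y\ge1.\end{cases}\tag{6}$$

### B.1 Proof of Lemma 2

**The population equation.** The divergence of the density $\psi_b/\mathbb E\psi_b$ is smooth in $b$ and has nonzero derivative at $b_0$. For KL it equals $b^2/2$.

For Cressie-Read, put $m_j=\mathbb E[(b-Z)^j\mathbf 1\{Z<b\}]$. The $k$th moment of the density is $\Lambda(b)=m_{\theta+1}/m_\theta^k$. The Cauchy–Schwarz inequality gives
$$(\log\Lambda)'=(\theta+1)\frac{m_\theta^2-m_{\theta-1}m_{\theta+1}}{m_\theta m_{\theta+1}}<0.$$
Also $\Lambda(b)\to1$ as $b\to\infty$, and Hölder's inequality gives $\Lambda(b)\ge\Phi(b)^{1-k}\to\infty$ as $b\to-\infty$. So $b_0$ exists and is unique.

**Uniform averages.** Put $R=\sqrt K+2\sqrt{\log n}$, and fix a small compact interval $B$ around $b_0$. Let $\mathcal G$ consist of $1$ and the functions $\psi_b$ for $b\in B$, together with $\psi_b^k$ for Cressie-Read and $z\psi_b(z)$ for KL.

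Take $C$ in Theorem 1 large enough. Then, for large $K$, we have $K\le n^{1/100}$, and each $g\in\mathcal G$ has supremum norm plus total variation at most $n^{1/30}$ on $[-R,R]$. For KL, this is where $\log n\ge C\sqrt K$ is used.

With probability at least $1-1/n$, all columns satisfy $|F_c|\le R$. Intersections of two half-spaces have VC dimension $O(K)$. So, with probability at least $1-1/n$, their empirical and Gaussian measures differ uniformly by at most $C\sqrt{(K+\log n)/n}\le n^{-1/3}$. Work on both events.

Clip the argument of each $g\in\mathcal G$ to $[-R,R]$. The result is a signed mixture of indicators of half-lines and the whole line, with total mass at most $n^{1/30}$. Clipping leaves the empirical averages unchanged. It changes Gaussian expectations of products by $O(1/n)$, by Cauchy–Schwarz and the bounds $|g(z)|\le Ce^{C|z|}$ and $\Pr\{|Z|>R\}\le2n^{-2}$. Hence, uniformly in $s,t\in S$ and $g,g'\in\mathcal G$,
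$$\Big|\frac1n\sum_cg(s\cdot F_c)\,g'(t\cdot F_c)-\mathbb E\,g(Z)g'(Z_{s\cdot t})\Big|\le n^{-1/4}.\tag{7}$$

**The minimizers.** Let $z=F^\top s$. For KL and Cressie-Read, equation 7 and the intermediate value theorem give $b_s=b_0+O(n^{-1/4})$ for which $Q(c)\propto\psi_{b_s}(z_c)$ has divergence exactly $\varepsilon$.

For a suitable $\lambda>0$, the quantity $z_c+\lambda\varphi'(nQ(c))$ is constant on the support of $Q$ and no smaller outside it. These are the KKT conditions. By strict convexity, $Q$ is the unique minimizer.

For CVaR, let $b_s$ be an empirical $\alpha$-quantile of $z$, so that $b_s=b_0+O(n^{-1/3})$. Every minimizer equals $\psi_{b_s}(z_c)/(\alpha n)$ except where $z_c=b_s$. Almost surely no affine hyperplane contains more than $K$ columns, so there are at most $K$ exceptions.

The map $b\mapsto\psi_b$ is $\frac12$-Hölder from $B$ into Gaussian $L^2$. This is clear for KL. In the other cases it follows from $(\psi_b-\psi_{b'})^2\le|\psi_b^2-\psi_{b'}^2|$, monotonicity in $b$, and smoothness of $\mathbb E\psi_b^2$. Equation 7 now gives $n\,Q\cdot Q'=\rho(s\cdot t)+O(n^{-1/8})$, which proves part 1.

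**Covering.** For KL and Cressie-Read, equation 7 bounds the normalizing averages away from zero. The map $(s,b)\mapsto nQ$ is therefore Hölder in the supremum norm, with a fixed positive exponent and constant at most $n^C$. It suffices to cover its $K+1$ parameters.

For CVaR, the signs of $(s\cdot F_c-b)_c$ take at most $n^{CK}$ values, since they index the faces of a hyperplane arrangement in $\mathbb R^{K+1}$. Given the signs, it suffices to cover $s$ and at most $K$ values $nQ(c)\in[0,1/\alpha]$. This proves part 2. $\square$

### B.2 Proof of Lemma 3

The Hermite expansion gives $\xi'(1-)=\sum_jja_j^2=\operatorname{Var}w+\mathbb Ew'^2$ whenever $w$ is absolutely continuous and $w'$ is square integrable. This covers KL and $\theta>\frac12$, that is, $k<3$.

In general $\xi'=\rho-1+u\rho'$, and $\rho$ is bounded. Let $\phi_u$ be the density of $(Z,Z_u)$. Hoeffding's covariance identity and Plackett's formula give
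$$\rho'(u)=\iint\phi_u(x,y)\,dw(x)\,dw(y),\qquad \phi_u(x,y)=\frac{\exp\big(-\frac{(x+y)^2}{4(1+u)}-\frac{(x-y)^2}{4(1-u)}\big)}{2\pi\sqrt{1-u^2}}.$$
For CVaR, $\rho'(u)=\alpha^{-2}\phi_u(b_0,b_0)\asymp(1-u)^{-1/2}$.

For $0<\theta\le\frac12$, $\rho'(u)$ is a constant multiple of
$$\iint_{x,y>0}(xy)^{\theta-1}\phi_u(b_0-x,b_0-y)\,dx\,dy.$$
The region outside the unit square contributes at most $2m_{\theta-1}$. With $r^2=1-u$, the unit square contributes the order of
$$\int_0^1x^{\theta-1}\int_0^1y^{\theta-1}\frac{e^{-(x-y)^2/4r^2}}r\,dy\,dx\asymp\int_0^1x^{\theta-1}\max(x,r)^{\theta-1}dx.$$
This has order $\log(1/r)$ if $\theta=\frac12$, and $r^{2\theta-1}$ if $\theta<\frac12$. $\square$

### B.3 The Upper Bound

Fix $F$ satisfying Lemma 2. For worst-case pairs, write
$$\sqrt n\langle\Gamma,sQ^\top\rangle=s\cdot g+Y_n(s,Q),\qquad g=\Gamma\mathbf 1/\sqrt n,\quad Y_n(s,Q)=\sqrt n\,s^\top\Gamma(Q-P).$$
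The vector $g$ is standard Gaussian and independent of $Y_n$. The covariance of $Y_n$ is within $n^{-1/9}$ of $\xi(s\cdot t)$. Let $Y$ be a centered Gaussian process on $S$ with covariance $\xi(s\cdot t)$, independent of $g$. It is a mixed spherical spin-glass Hamiltonian restricted to the positive orthant.

We bound $\delta$ by exhibiting a point of the polar cone, as in Chandrasekaran et al. (2012). Put
$$\tau=\max\big\{0,\ \sup Y_n(s,Q)/\|s\|_1\big\}.$$
Then $\Gamma-(g+\tau\mathbf 1)\mathbf 1^\top/\sqrt n\in\mathcal W^\circ$, and equation 2 gives
$$\delta\le K(1+\|\tau\|_{L^2})^2.\tag{8}$$

**The limiting process.** For $\ell\ge1$, let $S_\ell=\{s\in S:\|s\|_1\le\ell\}$. We claim that $\mathbb E\sup_{S_\ell}Y\le A\ell$, where
$$A=\begin{cases}\sigma\sqrt{2\log(K+1)}&\text{in (a), (e)},\\ C\log K&\text{in (b)},\\ CK^{(1-\beta)/2}&\text{in (c), (d)}.\end{cases}$$
For $|s-t|=r$, the increment variance is $D(r)^2=2(\xi(1)-\xi(1-r^2/2))$. Also $\mathbb E\sup_{S_\ell}s\cdot g\le\ell\sqrt{2\log(K+1)}$.

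In (a) and (e), convexity gives $D(r)\le\sigma r$, and Sudakov–Fernique proves the claim.

In (b), Lemma 3 gives $D(r)^2\lesssim r^2\log(4/r)$. On a maximal $1/K$-separated subset of $S_\ell$, Sudakov–Fernique gives the bound $C\ell\log K$. Since $D(r)\lesssim r^{3/4}$, Dudley's bound shows that the remaining points add at most
$$C\int_0^{1/K}\sqrt{K\log(3/r)}\;r^{-1/4}\,dr=o(1).$$

In (c) and (d), $D(r)\lesssim r^\beta$. Dudley's bound, equation 6 and the substitution $r=\ell y/\sqrt K$ give
$$\mathbb E\sup_{S_\ell}Y\lesssim\ell^\beta K^{(1-\beta)/2}\Big(\int_0^1y^{\beta-1}\sqrt{\log(2+y^{-2})}\,dy+\int_1^\infty y^{\beta-2}\sqrt{\log(2+y^2)}\,dy\Big).$$
Both integrals converge because $0<\beta<1$. This proves the claim.

**Finitely many contexts.** Let $M_\ell$ be the supremum of $Y_n$ over worst-case pairs with $s\in S_\ell$. By Lemma 2, these pairs have a $1/n$-net of size at most $e^{CK\log n}$. The canonical metric of $Y_n$ is at most a constant times the metric in that lemma.

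By Dudley's bound, passing to the net costs $O(n^{-1}\sqrt{K\log n})$. By equation 5, replacing $Y_n$ with $Y$ on the net costs $O(n^{-1/18}\sqrt{K\log n})$. Hence $\mathbb EM_\ell\le A\ell+1$ for large $K$, uniformly in $\ell$. Gaussian concentration gives $\operatorname{Var}M_\ell\le C$.

Take $\ell_j=(1+\eta)^j$ with $0<\eta<1$, and group the weights by $\ell_{j-1}\le\|s\|_1\le\ell_j$. Then
$$\tau\le(1+\eta)A+1+\sum_{j\ge1}\frac{|M_{\ell_j}-\mathbb EM_{\ell_j}|}{\ell_{j-1}},$$
so $\|\tau\|_{L^2}\le(1+\eta)A+C/\eta$. With $\eta=A^{-1/2}$, equation 8 gives $\delta\le(1+o(1))KA^2$. This is the upper bound in each of (a)–(e). $\square$

### B.4 The Lower Bound

Again fix $F$ satisfying Lemma 2. Split the objectives into $N$ *leading* and $L=K-N$ *minor* ones. Fix $1\le m\le L/2$ and $0<r<1$. An *assignment* gives each leading objective $i$ a set $I_i$ of $m$ minor objectives, and hence the weight
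$$s_i=\sqrt{1-r^2}\,e_i+\frac r{\sqrt m}\mathbf 1_{I_i}\in S.$$

Fix a worst case $Q_i$ for each possible weight. For a number $0\le t\le K$, use $u=t\sqrt n\sum_is_iQ_i^\top$ in equation 2.

By Lemma 2, replacing $nQ_i\cdot Q_{i'}$ with $\rho(s_i\cdot s_{i'})$ changes $|u|^2$ by at most $K^4n^{-1/9}$. Replacing $Y_n$ with $Y$ changes the increment variances of $2\langle\Gamma,u\rangle$ by at most $16K^4n^{-1/9}$. There are at most $2^{K^2}$ assignments, and $K\le n^{1/100}$. Equation 5 therefore gives
$$\delta+o(1)\ge\mathbb E\max_{(I_i)}\Big[2t\sum_i\big(s_i\cdot g+Y(s_i)\big)-t^2\sum_{i,i'}(s_i\cdot s_{i'})\rho(s_i\cdot s_{i'})\Big].\tag{9}$$

**Choosing the assignment.** Represent $Y$ by independent standard normals $\omega_\nu$, indexed by multi-indices:
$$Y(s)=\sum_{j\ge2}a_j\sum_{|\nu|=j}\sqrt{j!/\nu!}\;\omega_\nu\,s^\nu.$$
For leading $i$ and minor $l$, put
$$\zeta_{il}=\xi'(1-r^2)^{-1/2}\sum_{j\ge2}a_j\sqrt j\,(1-r^2)^{(j-1)/2}\,\omega_{(j-1)e_i+e_l}.$$
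These variables have unit variance and use disjoint sets of multi-indices, so they are independent standard normals. For every fixed assignment,
$$Y(s_i)=\frac r{\sqrt m}\sqrt{\xi'(1-r^2)}\sum_{l\in I_i}\zeta_{il}+Y^\perp(s_i).$$
The remainders $Y^\perp$ use only the other multi-indices, because $s_i$ vanishes at all other leading coordinates. They are centered and jointly independent of $\zeta$.

Choose $I_i$ to index the $m$ largest entries of row $i$ of $\zeta$, and let $\mu$ be the expected average of these entries. Splitting the row into $m$ groups shows that $\mu$ is at least the expected maximum of $\lfloor L/m\rfloor$ standard normals. For this choice,
$$\mathbb E\sum_i\big(s_i\cdot g+Y(s_i)\big)=G:=Nr\mu\sqrt{m\,\xi'(1-r^2)}.$$

The sets $I_i$ are independent and uniform. For $i\ne i'$, the overlap $s_i\cdot s_{i'}$ is at most $r^2$ and has mean $r^2m/L$. Since $\rho$ is increasing, the double sum in equation 9 has mean at most
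$$V:=N\rho(1)+N^2\rho(r^2)\,r^2m/L.$$

Take $t=G/V$. Convexity gives $r^2\xi'(1-r^2)\le\xi(1)$, so $t\le\sqrt{2\xi(1)K\log K}\le K$ for large $K$. We obtain
$$\delta+o(1)\ge\frac{G^2}V=\frac{L\,\mu^2\,\xi'(1-r^2)}{\rho(r^2)+\rho(1)L/(Nmr^2)}.\tag{10}$$

**Choosing the parameters.** We apply Lemma 3 to equation 10.

- In (a) and (e), take $N=\lceil K/\log K\rceil$, $m=\lceil\log^3K\rceil$ and $r^2=1/\log K$. The denominator tends to $\rho(0)=1$, while $L\sim K$ and $\mu^2\ge(2-o(1))\log K$. Hence $\delta\ge(2\sigma^2-o(1))K\log K$.
- In (b), take $N=\lfloor K/2\rfloor$, $m=\lfloor\sqrt K\rfloor$ and $r^2=1/m$. The denominator is bounded, and both $\mu^2$ and $\xi'(1-r^2)$ have order $\log K$. Hence $\delta\gtrsim K\log^2K$.
- In (c) and (d), take $N=\lfloor K/2\rfloor$, $m=\lfloor K/4\rfloor$ and $r^2=1/m$. The denominator is bounded, $\mu\ge\pi^{-1/2}$, and $\xi'(1-r^2)\asymp K^{1-\beta}$. Hence $\delta\gtrsim K^{2-\beta}$.

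Together with Appendix B.3 and Lemma 1, this proves (a)–(e). $\square$

## C Concentrated Worst Cases

### C.1 Proof of Theorem 1(f) and (g)

Since $\mathcal W$ lies in the nonnegative orthant, $\delta\le Kn/2$.

For the lower bound, let $v_c\in\{0,1\}^K$ indicate the set $\{i:F_{ic}<-1,\ \Gamma_{ic}>1\}$. Put $z^{(c)}=F^\top v_c/|v_c|$. With probability $1-o(1)$ over $(F,\Gamma)$, the following hold for all $c$ and all $c'\ne c$:
$$|v_c|^2\ge K/50,\qquad|z^{(c)}_{c'}|\le3\sqrt{\log n},\qquad\|\Gamma\|_{\rm op}\le2(\sqrt K+\sqrt n).$$
The first follows from Hoeffding's inequality, since $\Phi(-1)^2>1/50$ and $K\ge C\log n$. The second is a union bound, since $v_c$ is independent of $F_{c'}$. The third is the standard bound on the norm of a Gaussian matrix.

On this event $z^{(c)}_c\le-\sqrt{K/50}$, so $c$ is the unique worst context for $v_c$. We claim that the corresponding worst case has the form
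$$Q_c=y_ce_c+R_c,\qquad y\le y_c\le1,\qquad0\le R_c\le2/n,\tag{11}$$
with $y=\varepsilon/2$ for TV and $y=\varepsilon/(2\log n)$ for KL. For TV this is Example 4.

For KL, $Q_c\propto e^{-bz^{(c)}}$ for some $b>0$, and its divergence equals $\varepsilon$. Let $y_c=Q_c(c)$. Data processing gives $\varepsilon\ge y_c\log n-\log2$, so $y_c\le\frac12$ for large $n$. Therefore
$$1\ge\frac{y_c}{1-y_c}\ge\frac1n\,e^{b(\sqrt{K/50}-3\sqrt{\log n})}\ge\frac1n\,e^{b\sqrt K/10}.$$
It follows that the masses of the other contexts differ by factors of at most $e^\eta$, where
$$\eta=6b\sqrt{\log n}\le60\sqrt{\log^3n/K}\le\tfrac12\min(\varepsilon,1)$$
for large $C$. The smallest of these masses is at most $1/n$, so each is at most $e^\eta/n\le2/n$. Finally,
$$\varepsilon=\sum_{c'}Q_c(c')\log(nQ_c(c'))\le y_c\log n+\eta,$$
which proves equation 11.

Put $u=\sum_cv_cQ_c^\top\in\mathcal W$. Its entries are at most $3$. Since $|R_c|\le2/\sqrt n$,
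$$\langle\Gamma,u\rangle\ge Kn\Big(\frac y{50}-\frac4{\sqrt n}-\frac4{\sqrt K}\Big)\ge\frac{yKn}{100}$$
for large $K$ and $n$ in either case. Hence $|\Pi_{\mathcal W}\Gamma|\ge y\sqrt{Kn}/300$.

By Markov's inequality, with probability $1-o(1)$ over $F$, this bound holds with conditional probability at least $\frac12$. For such $F$, we have $\delta\gtrsim y^2Kn$. Lemma 1 completes the proof. $\square$

### C.2 Proof of Theorem 2

Fix distinct $s_1,\dots,s_N\in S$. For each fixed nonzero vector $v$,
$$\min_cv\cdot F_c=-(|v|+o_P(1))\sqrt{2\log n}.$$
If one context were worst for both $s_i$ and $s_j$, its inner product with $s_i+s_j$ would be $-(2+o_P(1))\sqrt{2\log n}$. Since $|s_i+s_j|<2$, this has probability tending to zero. This step is the classical asymptotic independence of Gaussian extremes.

The worst contexts $c_1,\dots,c_N$ are therefore distinct with probability tending to one. The worst cases are $Q_j=\frac\varepsilon2e_{c_j}+R_j$ with $|R_j|\le n^{-1/2}$. So the Gram matrix $H$ of the matrices $A_j=\frac2\varepsilon s_jQ_j^\top$ tends to the identity in probability.

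Taking $u=\sum_j\langle\Gamma,A_j\rangle_+A_j$ in equation 2 gives
$$\delta\ge(2-\|H\|_{\rm op})\,\frac{\operatorname{tr}H}2=\frac N2-o_P(1).$$
Since $N$ is arbitrary, $\delta\to\infty$ in probability. Lemma 1 gives $p\to1$. $\square$
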